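\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Local versus Global Sequential Detection of Three-Dimensional Signals: A Sharp $\log\log$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two stopping rules have been proposed for monitoring an image sequence through its sinc reconstruction. The local rule inspects only the current frame, whereas the global rule re-examines the whole reconstructed past after every new frame. We determine how much the local rule can miss. Let time be measured in units of the inverse temporal bandwidth. In continuous time, the largest possible ratio between the global statistic and the running maximum of the local statistic over a period of length $D$ is $(8/\pi)\log\log D+O(1)$. The same order, with an exact constant, holds for sampled data at each fixed rate above the Nyquist rate. In the Gaussian limit model for dependent noise, with the false alarm level tending to zero, this yields the range of the relative efficiency of the two rules. In that setting the local rule is at least as efficient as the global one against every change to which either reacts, provided that the permitted delay is less than $\sqrt3$ and the horizon is long enough. Finally, inspecting an older frame instead of the current one preserves the $\log\log$ law if the lag is less than one Nyquist interval. For every other lag the worst-case ratio is at least exponential in $D$.
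\end{abstract}

\section{Introduction}

A video signal that is monitored on-line often has to be reconstructed from its noisy samples anyway, and it is then economical to let the reconstruction raise the alarm. Pawlak and Steland (2013) developed this idea for univariate signals. Prause and Steland (2017) carried it over to image sequences
\begin{equation}\label{model}
y_{i_1,i_2,i_3}=f(i_1\tau_1,i_2\tau_2,i_3\tau_3)+\varepsilon_{i_1,i_2,i_3},\qquad 1\le i_j\le n_j,
\end{equation}
where $i_1$ counts the frames. They smooth the deviations from a reference signal $f_0$ with a product of sinc kernels and derive Gaussian limits from a functional central limit theorem for the noise.

Since the sinc kernel has unbounded support, each new frame alters the reconstruction at all earlier times. Accordingly, Prause and Steland define two stopping rules. Their \emph{local detector} looks at the reconstruction of the current frame. Their \emph{global maximum norm detector} recomputes and inspects the entire past. They obtain limit laws for both and simulate the second. We know of no theoretical comparison of the two. This leaves a basic question: how large can a deviation look to the global detector while it remains small for the much cheaper local one?

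One might expect a logarithmic gap. The sinc kernel is not integrable, and the norms of the Shannon sampling sums grow logarithmically; see Kircheis, Potts and Tasche (2023, Section~2). This is the closest earlier result known to us, and it does answer the question when the frames arrive exactly at the Nyquist rate. We show that any fixed amount of oversampling reduces the gap to an iterated logarithm, and we find the constant. The reason is that the local detector uses only one half of the kernel. The transfer function of this half has a logarithmic peak at the edge of the band, precisely where the transfer function of the full kernel jumps. The quotient of the two is therefore continuous.

Our starting point is an exact formula for the global statistic in terms of the local one. It rests on the memory equation and the fluctuation--dissipation identity of Mori (1965) and Kubo (1966). For the sinc kernel, the spectral density of the memory kernel is the classical weight of the associated Legendre polynomials, cf.\ Van Assche (1991). Our notion of efficiency goes back to Bahadur (1960) and Wieand (1976). That zeros of a transfer function in the right half-plane hide growing inputs is familiar from control theory, see e.g.\ Teixeira et al.\ (2015). What we add is the sharp comparison, its statistical consequences, and the exact lag at which such zeros appear.

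Section~\ref{det} recalls the detectors, and Section~\ref{path} compares them for arbitrary data. Section~\ref{power} compares their power in the Gaussian limit model. In Section~\ref{ext} we treat delayed detectors and tapered kernels. All proofs are in the appendix.

\section{The two detectors}\label{det}

Let $\Omega_1,\Omega_2,\Omega_3$ be the bandwidths. We choose the unit of time such that $\Omega_1=1$, so the Nyquist interval is $\pi$. Write $\omega=\tau_1$ for the time between frames, $T=n_1\omega$ for the horizon and $R=[0,\overline\tau_2]\times[0,\overline\tau_3]$ for the image domain, where $\overline\tau_j=n_j\tau_j$. Put
\[
k(y)=\frac{\sin y}{y},\qquad \psi(r)=\frac{\sin(\Omega_2r_2)}{\pi r_2}\,\frac{\sin(\Omega_3r_3)}{\pi r_3},\qquad r=(r_2,r_3).
\]
After spatial smoothing, the $l$th residual frame is
\[
b_l(r)=\frac{\sqrt{\omega\tau_2\tau_3}}{\pi}\sum_{l_2,l_3}\bigl[y_{l,l_2,l_3}-f_0(l\omega,l_2\tau_2,l_3\tau_3)\bigr]\psi\bigl(r-(l_2\tau_2,l_3\tau_3)\bigr),
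\]
and the detection process after $j$ frames is
\begin{equation}\label{Fn}
F_n(j,t,r)=\sum_{l=1}^j k(t-l\omega)\,b_l(r).
\end{equation}
For a control limit $c$, the local and the global detector are
\begin{align*}
\mathcal L_n(c)&=\min\Bigl\{n_0\le j\le n_1:\ \max_{r\in R}|F_n(j,j\omega,r)|>c\Bigr\},\\
\mathcal M_n(c)&=\min\Bigl\{n_0\le j\le n_1:\ \max_{0\le t\le j\omega}\,\max_{r\in R}|F_n(j,t,r)|>c\Bigr\},
\end{align*}
where $\min\emptyset=\infty$ and $n_0=\lfloor n_1s_0\rfloor$ for some $s_0\in(0,1)$.

A \emph{change at $\theta$}, where $s_0T\le\theta<T$, is a function $\delta(z,r)$ on $[0,T]\times R$ that vanishes for $z<\theta$ and is continuous or of bounded Hardy--Krause variation. Suppose that $f-f_0=\delta/\sqrt{n_1n_2n_3}$ in \eqref{model}. Suppose also that the noise is centered and weakly stationary, and that its normalized partial sums converge weakly to $\sigma>0$ times a Brownian sheet. By Theorems~3.1 and~3.2 of Prause and Steland (2017), $F_n(\lfloor s/\omega\rfloor,t,r)$ then converges weakly to $F+m_\delta$ as $\min_jn_j\to\infty$ with $T$ and $R$ fixed. Here
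\begin{align}
F(s,t,r)&=\frac\sigma\pi\int_0^s\!\!\int_R k(t-z)\psi(r-r')\,B(dz,dr'),\label{F}\\
m_\delta(s,t,r)&=\frac1{\pi\sqrt{T|R|}}\int_0^sk(t-z)\int_R\psi(r-r')\delta(z,r')\,dr'\,dz,\label{drift}
\end{align}
and $B$ is a standard Brownian sheet on $[0,T]\times R$.

\section{Pathwise comparison}\label{path}

\subsection{Preliminaries}

For a locally finite signed measure $Y$ on $[0,\infty)$ define
\[
K(s,t)=\int_{[0,s]}k(t-z)\,Y(dz),\qquad X(s)=K(s,s).
\]
For each fixed $r$, both the statistic \eqref{Fn} and the drift \eqref{drift} have this form. The global detector sees $K$ and the local detector sees $X$. No assumption on the noise is needed in this section.

We shall use the functions
\begin{align*}
\rho(\xi)&=\frac{2}{\pi^2+\log^2\frac{1+\xi}{1-\xi}},\quad |\xi|<1,\qquad
\gamma(y)=\int_{-1}^1\cos(\xi y)\rho(\xi)\,d\xi,\\
\Gamma_x(w)&=\int_0^xk(v)\gamma(v-w)\,dv,\qquad x\ge0,\ w\in\mathbb R .
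\end{align*}
In contrast to $k$, the function $\gamma$ is integrable (Lemma~\ref{tail}). We set $\|\gamma\|=\int_0^\infty|\gamma(y)|\,dy$.

\subsection{Continuous Time}

The whole revised reconstruction can be read off from the past values of the local statistic.

\begin{theorem}\label{rep}
For all $Y$, $s\ge0$ and $t\le s$,
\begin{equation}\label{repeq}
K(s,t)=k(s-t)X(s)+\int_0^s\Gamma_{s-t}(z-t)X(z)\,dz .
\end{equation}
\end{theorem}

For $D>0$ let $\Lambda(D)$ be the smallest constant such that
\begin{equation}\label{Lam}
|K(s,t)|\le\Lambda(D)\sup_{0\le z\le s}|X(z)|\qquad\text{for all }Y,\ 0\le s\le D,\ -\infty<t\le s .
\end{equation}
By translation, the same constant applies for $s\le\theta+D$ if $Y$ vanishes before $\theta$. Our main result determines this constant.

\begin{theorem}\label{main}
For every $D>0$,
\begin{equation}\label{exact}
\Lambda(D)=\sup_{x\ge0}\Bigl\{|k(x)|+\int_{x-D}^x|\Gamma_x(w)|\,dw\Bigr\}\le\sqrt{1+D^2/3}.
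\end{equation}
As $D\to\infty$,
\begin{equation}\label{loglog}
\Lambda(D)=\frac8\pi\log\log D+O(1).
\end{equation}
The lower bound in \eqref{loglog} is attained at $s=D$, $t=D/2$ by measures with smooth densities that vanish near $0$.
\end{theorem}

\subsection{Sampled Data}

The detector $\mathcal L_n$ observes $X$ only at the sampling times. Let $\Lambda_N(\omega)$ be the smallest constant such that, for all real $b_1,\dots,b_N$,
\[
\max_{j\le N}\,\max_{0\le t\le j\omega}\Bigl|\sum_{l=1}^jk(t-l\omega)b_l\Bigr|
\le\Lambda_N(\omega)\max_{j\le N}\Bigl|\sum_{l=1}^jk\bigl((j-l)\omega\bigr)b_l\Bigr| .
\]
The sums on the right can be prescribed arbitrarily, since they form a triangular system with unit diagonal. Hence $\Lambda_N(\omega)$ is finite and nondecreasing in $N$. If monitoring starts with the first frame, then for every data set
\[
\mathcal L_n\bigl(c/\Lambda_{n_1}(\omega)\bigr)\le\mathcal M_n(c)\le\mathcal L_n(c).
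\]

\begin{theorem}\label{disc}
\begin{itemize}
\item[(a)] If $\omega\|\gamma\|<1$, then $\Lambda_N(\omega)\le\Lambda(N\omega)/(1-\omega\|\gamma\|)$ for all $N$.
\item[(b)] For fixed $\omega\in(0,\pi)$,
\[
\lim_{N\to\infty}\frac{\Lambda_N(\omega)}{\log\log N}=
\begin{cases}
\dfrac8\pi,&\text{if $\omega/\pi$ is irrational},\\[2ex]
\dfrac{4}{q\sin(\pi/(2q))},&\text{if $\omega/\pi$ has denominator $q$ in lowest terms}.
\end{cases}
\]
\end{itemize}
\end{theorem}

\begin{remark}
At the Nyquist rate $\omega=\pi$ the local statistic is $b_j$ itself. As $|k(t-l\pi)|=|\sin t|/|t-l\pi|$, one recovers the classical order $\Lambda_N(\pi)\sim(2/\pi)\log N$. The weighted and the centered statistics of Prause and Steland (2017, Section~4) are again of the form \eqref{Fn}, so the inequalities above apply to them as well.
\end{remark}

\section{Comparison of power}\label{power}

All statements of this section refer to the limit process $F+m_\delta$. We ask for an alarm by a deadline $\theta+D\le T$, and put
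\[
\|g\|_L=\sup_{s,r}|g(s,s,r)|,\qquad \|g\|_M=\sup_{s,r}\,\sup_{0\le t\le s}|g(s,t,r)|,
\]
where $s_0T\le s\le\theta+D$ and $r\in R$. For $\star\in\{L,M\}$, let $c_\star$ be the smallest control limit whose false alarm probability over the \emph{whole} period $[s_0T,T]$ is at most $\alpha$. The power against $\delta$ is $P(\|F+m_\delta\|_\star>c_\star)$.

\subsection{Small False Alarm Levels}

Fix $\beta\in(0,1)$, and let $a_\star$ be the infimum of all $a>0$ for which the power against $a\delta$ is at least $\beta$. The efficiency of the local detector relative to the global one is
\[
e(\delta)=\lim_{\alpha\to0}\,(a_M/a_L)^2 .
\]
Amplitudes scale like $\sqrt{n_1n_2n_3}$, so $e(\delta)$ has the usual meaning of a ratio of sample sizes. Values above one favor the local detector. We exclude changes with $\|m_\delta\|_M=0$, to which neither detector reacts. Put
\[
\kappa(T)=\max_{0\le t\le T}\int_0^Tk(t-z)^2\,dz\Big/\int_0^Tk(z)^2\,dz .
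\]

\begin{theorem}\label{eff}
For every change at $\theta$ with $\|m_\delta\|_M>0$,
\begin{equation}\label{effeq}
e(\delta)=\kappa(T)\frac{\|m_\delta\|_L^2}{\|m_\delta\|_M^2},\qquad\text{where}\quad 2-\frac8{\pi T}\le\kappa(T)\le2 .
\end{equation}
As $\delta$ ranges over these changes, the following holds.
\begin{itemize}
\item[(a)] $\sup_\delta e(\delta)=\kappa(T)$ and $\inf_\delta e(\delta)\ge\kappa(T)/\Lambda(D)^2$.
\item[(b)] As $D\to\infty$, uniformly in $T$ and $\theta$,
\[
\inf_\delta e(\delta)=\kappa(T)\Bigl(\frac8\pi\log\log D+O(1)\Bigr)^{-2}.
\]
\item[(c)] If $D^2\le3-24/(\pi T)$, then $e(\delta)\ge1$ for every $\delta$.
\end{itemize}
\end{theorem}

Thus, when a quick alarm is required at a small level, re-examining the past does not pay for any shape of the change.

\begin{remark}
The illustrative example of Prause and Steland (2017, Section~5) has $T=20$ and $\omega=0.4$ in our units. For this horizon, (c) covers $D\le1.6$, which corresponds to four frames. For five frames, \eqref{exact} and (a) still give $e(\delta)\ge0.8$ for every change.
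\end{remark}

\subsection{Fixed Level and Long Horizons}

The iterated logarithm also appears at a fixed level. Keep $\alpha\in(0,1)$, $s_0$, $\sigma$, $R$ and $\psi$ fixed, let $T\to\infty$, and allow $\theta$, $D$ and $\delta$ to depend on $T$. Set
\[
\lambda_T=\frac{4\sqrt2}{\pi}\log\log T .
\]

\begin{theorem}\label{fixed}
Let $\eta\in(0,1)$.
\begin{itemize}
\item[(a)] If $\|m_{\delta_T}\|_M\ge(1+\eta)c_M$, then the power of the global detector against $\delta_T$ and the power of the local detector against $\lambda_T\delta_T$ both tend to one.
\item[(b)] There are changes $\delta_T$ as in (a), with deadline $T$, such that the power of the local detector against $(1-\eta)\lambda_T\delta_T$ is at most $\alpha+o(1)$.
\end{itemize}
\end{theorem}

At a fixed level, a weak change may also be detected because it lasts for a long time, although its drift never reaches the control limit. Theorem~\ref{fixed} makes no claim about such changes.

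\section{Extensions: Delayed detectors and tapered kernels}\label{ext}

\subsection{Waiting for a Better Reconstruction}

The reconstruction of the current frame is biased, since half of the kernel is missing. A natural compromise between the two detectors is to inspect a single frame of fixed age $\Delta>0$, that is, to monitor
\[
X^\Delta(s)=K(s,s-\Delta).
\]
Let $\Lambda^\Delta(D)\in(0,\infty]$ be the best constant in \eqref{Lam} when $X$ is replaced by $X^\Delta$. Its behavior changes abruptly at one Nyquist interval.

\begin{theorem}\label{delay}
\begin{itemize}
\item[(a)] If $\Delta<\pi$, then $\Lambda^\Delta(D)\sim(8/\pi)\log\log D$ as $D\to\infty$.
\item[(b)] If $\Delta>\pi$ is not a multiple of $\pi$, there is a complex number $p$ with $\Re p>0$ such that $Y(dz)=\Re(e^{pz})\,dz$ satisfies
\[
\sup_{s\ge0}|X^\Delta(s)|\le\frac1{\Re p},\qquad \liminf_{D\to\infty}e^{-D\Re p}\sup_{s\le D}|X(s)|>0 .
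\]
In particular, $\Lambda^\Delta(D)$ grows at least exponentially.
\item[(c)] If $\Delta$ is a positive multiple of $\pi$, then $\Lambda^\Delta(D)=\infty$ for all $D>0$.
\end{itemize}
\end{theorem}

In case (b) there is thus an exponentially growing change whose effect on the delayed detector stays bounded forever.

\subsection{Tapering the Band Edge}

With oversampling one may replace the sinc kernel by a kernel with, for example, a trapezoidal transfer function. The ratio then stays bounded.

\begin{theorem}\label{taper}
Let $\phi$ be even and continuous on $[-a,a]$ and positive on $(-a,a)$. Suppose that $k_1(y)=\int_{-a}^a\cos(\xi y)\phi(\xi)\,d\xi$ and $k_1'$ are integrable. If $k$ is replaced by $k_1$ in the definitions of $K$ and $X$, then \eqref{Lam} holds with a constant that does not depend on $D$.
\end{theorem}

\appendix
\section{Proofs}

\subsection{Preliminaries}

Convolutions are taken on $[0,\infty)$, a hat denotes the Laplace transform, and $\iota_a$ is the unit mass at $a$. The constant $C$ may change from line to line. We use the following classical results.
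\begin{itemize}
\item \emph{Hardy's inequality} (Duren, 1970, Section~3.6). If $g$ is analytic in the unit disc and $g'$ belongs to the Hardy space $H^1$, then the Taylor coefficients of $g$ are absolutely summable.
\item \emph{The Paley--Wiener theorem} (Gripenberg, Londen and Staffans, 1990, Chapter~2, Theorem~4.1). Let $G=c\iota_0+g(y)\,dy$ with $c\ne0$ and $g\in L^1(0,\infty)$. If $\widehat G$ has no zero in $\Re p\ge0$, then $\nu*G=\iota_0$ for a finite signed measure $\nu$ on $[0,\infty)$.
\item \emph{The Borell--TIS inequality} (Adler and Taylor, 2007, Theorem~2.1.1). A continuous centered Gaussian field $Z$ on a compact set, with variances at most $v$, satisfies $E\sup|Z|<\infty$ and $P(\sup|Z|>E\sup|Z|+u)\le2e^{-u^2/(2v)}$ for $u>0$.
\item \emph{Slepian's inequality} (ibid., Theorem~2.2.1). The maximum of jointly Gaussian standard normal variables decreases stochastically when their correlations increase.
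\end{itemize}

The Laplace transform of $k$ is
\[
H(p)=\frac12\int_{-1}^1\frac{d\xi}{p-i\xi}=\frac1{2i}\log\frac{p+i}{p-i}.
\]
It is analytic off the segment $[-i,i]$. It has no zeros there: $\Re H(p)$ has the sign of $\Re p$, and on the rest of the imaginary axis the integrand has constant argument. Moreover, $|H(p)|\to\infty$ as $p\to\pm i$, and
\begin{equation}\label{bv}
H(i\xi\pm0)=\pm\frac\pi2-\frac i2\log\frac{1+\xi}{1-\xi},\qquad|\xi|<1 .
\end{equation}

\begin{lemma}\label{memory}
We have $k'=-\gamma*k$ on $[0,\infty)$ and $\gamma(0)=1/3$. For $b,x\ge0$,
\begin{equation}\label{fd}
k(b-x)-k(b)k(x)=\int_0^b\!\!\int_0^xk(u)k(v)\gamma(b-u-x+v)\,dv\,du .
\end{equation}
Every continuously differentiable $X$ with $X(0)=0$ is the local statistic of the measure with density $X'+\gamma*X$.
\end{lemma}

\begin{proof}
The function $1/H(p)-p$ is analytic off $[-i,i]$, bounded near this segment, and $O(1/|p|)$ at infinity. By \eqref{bv}, its jump across the segment is $2\pi\rho(\xi)$. Cauchy's formula gives
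\[
\frac1{H(p)}-p=\int_{-1}^1\frac{\rho(\xi)}{p-i\xi}\,d\xi=\widehat\gamma(p),\qquad\Re p>0 .
\]
Hence $pH-1=-\widehat\gamma H$, that is, $k'=-\gamma*k$. Differentiating at $0$ yields $\gamma(0)=-k''(0)=1/3$.

Both sides of \eqref{fd} vanish if $b=0$ or $x=0$. Applying $\partial_b+\partial_x$ to the right side gives
\[
k(b)(\gamma*k)(x)+k(x)(\gamma*k)(b)=-k(b)k'(x)-k'(b)k(x),
\]
and the left side has the same derivative. This proves \eqref{fd}. Finally, $k*(X'+\gamma*X)=X+(k'+\gamma*k)*X=X$.
\end{proof}

\begin{lemma}\label{tail}
For $|y|\ge3$,
\[
\gamma(y)=\frac{4\sin y}{y\log^2|y|}+O\Bigl(\frac1{|y|\log^3|y|}\Bigr).
\]
Consequently $\gamma$ is integrable, and $\int_{-a}^a\gamma(y)\cos y\,dy=O(\log^{-2}a)$ for $a\ge3$.
\end{lemma}

\begin{proof}
The map $\xi\mapsto\log\frac{1+\xi}{1-\xi}$ sends the upper half-plane into the strip $0<\Im<\pi$, and equals $i\pi+2/\xi+O(|\xi|^{-3})$ at infinity. So $\rho$ extends analytically to that half-plane, with $|\rho(\xi)|\le C(1+|\xi|)$ and $\rho(-\bar\xi)=\overline{\rho(\xi)}$. Let $y\ge3$. In $\gamma(y)=\int_{-1}^1e^{i\xi y}\rho(\xi)\,d\xi$ we move the path of integration to the vertical rays above $\pm1$ and obtain
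\[
\gamma(y)=\frac2y\Im\Bigl[e^{iy}\int_0^\infty e^{-v}\rho(1+iv/y)\,dv\Bigr].
\]
As $u\downarrow0$, we have $\rho(1+iu)=2\log^{-2}u+O(|\log u|^{-3})$. For $y^{-1/2}\le v\le y^{1/2}$ it follows that
\[
\rho(1+iv/y)=2\log^{-2}y+O\bigl((1+|\log v|)\log^{-3}y\bigr).
\]
The remaining $v$ contribute $O(y^{-1/2})$ to the integral. This proves the expansion, since $\gamma$ is even.

The function $\rho$, extended by zero, is continuous on $\mathbb R$. Fourier inversion thus gives $\int_{\mathbb R}\gamma(y)\cos y\,dy=2\pi\rho(1)=0$. The part of this integral over $|y|>a$ is $O(\log^{-2}a)$, by the expansion and an integration by parts in its leading term.
\end{proof}

The next lemma is the key estimate. Put
\[
A_x(w)=-\frac{2}{w\log|w|}\,\mathbf 1_{\{3\le|w|\le x\}} .
\]

\begin{lemma}\label{key}
We have $\displaystyle\sup_{x\ge0}\int_{\mathbb R}|\Gamma_x(w)-A_x(w)\cos w|\,dw<\infty$.
\end{lemma}

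\begin{proof}
Since $\int|\Gamma_x|\le2x\|\gamma\|$ and $|\Gamma_x|\le2\|\gamma\|$, we may assume $x\ge6$ and $W=|w|\ge6$. Call a term \emph{negligible} if its absolute integral over $|w|\ge6$ is bounded uniformly in $x$. Terms of order $1/(W\log^2W)$ are negligible. We split the integral over $v\in[0,x]$ that defines $\Gamma_x(w)$ into three parts.

\emph{The part $v>3W/2$.} Here $|v-w|\ge v/3$. This part is at most $C\int_W^\infty v^{-2}\log^{-2}v\,dv$ in absolute value, which is negligible.

\emph{The part $W/2<v\le3W/2$.} For $w<0$ it is $O(1/(W\log^2W))$, and for $w\ge2x$ it is zero. For $2x/3<w<2x$ it is bounded by $4\|\gamma\|/w$, whose integral over this range is $4\|\gamma\|\log3$. For $6\le w\le2x/3$ it equals
\[
\int_{-w/2}^{w/2}\gamma(y)\frac{\sin(w+y)}{w+y}\,dy
=\frac{\sin w}{w}\int_{-w/2}^{w/2}\gamma(y)\cos y\,dy+O\Bigl(\frac1{w^2}\int_0^{w/2}y|\gamma(y)|\,dy\Bigr),
\]
because $\gamma$ is even. By Lemma~\ref{tail}, both terms are $O(1/(w\log^2w))$. So this part is negligible, too.

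\emph{The part $v\le a:=\min(W/2,x)$.} In this range Lemma~\ref{tail} gives
\[
\gamma(v-w)=\frac{4\sin(w-v)}{w\log^2W}+O\Bigl(\frac1{W\log^3W}+\frac v{W^2\log^2W}\Bigr).
\]
The errors are negligible after integration against $k$, since $\int_0^a|k|\le C\log W$ and $\int_0^av|k(v)|\,dv\le W$. Furthermore,
\begin{align*}
\int_0^ak(v)\sin(w-v)\,dv&=\sin w\int_0^a\frac{\sin2v}{2v}\,dv-\cos w\int_0^a\frac{\sin^2v}{v}\,dv\\
&=-\tfrac12\cos w\,\log a+O(1).
\end{align*}
Up to negligible terms, $\Gamma_x(w)$ therefore equals $-2\cos w\,\log a/(w\log^2W)$. For $W\le x$ we have $\log a=\log W-\log2$, which leaves $A_x(w)\cos w$. The range $W>x$ is negligible, because $\log x\int_x^\infty W^{-1}\log^{-2}W\,dW=1$.
\end{proof}

We record some properties of $A_x$. Its total variation is bounded uniformly in $x$. For every interval $J$ of length $D\ge20$ and every real $c$,
\begin{equation}\label{A}
\begin{aligned}
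\int_J|A_x(w)|\,dw&\le4\log\log D+C,\\
\int_J|A_x(w)\cos(w-c)|\,dw&\le\frac8\pi\log\log D+C .
\end{aligned}
\end{equation}
If $x=D/2$ and $J=[-x,x]$, both bounds are equalities up to $O(1)$. Indeed, the part of $J$ outside $[-D,D]$ contributes at most $2$. On the rest we integrate by parts, using that $|\cos|-2/\pi$ has a bounded primitive.

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem \ref{rep}]
For $Y=\iota_a$ with $0\le a\le s$, formula \eqref{repeq} is \eqref{fd} with $b=s-a$, $x=s-t$ and $u=z-a$. The general case follows by integrating with respect to $Y(da)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{repeq}, $\Lambda(D)$ is at most the supremum in \eqref{exact}. Conversely, fix $x\ge0$ and put $s=D$, $t=D-x$. Choose smooth functions $X$ that vanish near $0$, satisfy $|X|\le1$ and $X(D)=\operatorname{sign}k(x)$, and converge in $L^1(0,D)$ to $z\mapsto\operatorname{sign}\Gamma_x(z-t)$. By Lemma~\ref{memory}, they are the local statistics of smooth densities that vanish near $0$. Inserting them into \eqref{repeq} proves the equality in \eqref{exact}. Lemma~\ref{key} and \eqref{A} now give \eqref{loglog}, the lower bound being obtained at $x=D/2$.

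For the explicit bound, let $g_x(\xi)=\int_0^xk(v)e^{i\xi v}\,dv$. Then
\[
\Gamma_x(w)=\int_{-1}^1e^{-i\xi w}g_x(\xi)\rho(\xi)\,d\xi,\qquad \int_{-1}^1|g_x|^2\rho=1-k(x)^2,
\]
where the second identity is \eqref{fd} with $b=x$. As $\int\rho=1/3$, two applications of the Cauchy--Schwarz inequality yield
\[
|k(x)|+\int_{x-D}^x|\Gamma_x|\le|k(x)|+\frac D{\sqrt3}\sqrt{1-k(x)^2}\le\sqrt{1+D^2/3}.\qedhere
\]
\end{proof}

For sampled data let $Y=\sum_{l\ge1}b_l\iota_{l\omega}$ and $X_j=X(j\omega)$, with $X_j=0$ for $j\le0$. We need to recover $X$ between the sampling times.

\begin{lemma}\label{interp}
Let $0<\omega<\pi$. There are real functions $u_m(h)$, $m\ge0$, $0\le h<\omega$, which do not depend on $Y$, such that $\sum_m\sup_h|u_m(h)|<\infty$ and
\[
X(j\omega+h)=\sum_{m\ge0}u_m(h)X_{j-m},\qquad \sum_{m\ge0}u_m(h)e^{i(m\omega+h)}=1 .
\]
\end{lemma}

\begin{proof}
For $|\zeta|<1$ let $E_h(\zeta)=\sum_{m\ge0}k(m\omega+h)\zeta^m$. Then
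\[
E_0(\zeta)=\frac1{2\omega}\int_{-\omega}^\omega\frac{d\xi}{1-\zeta e^{i\xi}}=1+\frac1{2i\omega}\log\frac{1-\zeta e^{-i\omega}}{1-\zeta e^{i\omega}},
\]
and the integral shows that $\Re E_0\ge1/2$. Define $u_m(h)$ as the Taylor coefficients of $E_h/E_0$. The first identity then follows by comparing generating functions.

Let $d$ be the distance from $\zeta$ to the two distinct points $e^{\pm i\omega}$. The formulas above give $|E_0|\ge C^{-1}\log(20/d)$ and $|E_0'|\le C/d$. Hence
\[
|(1/E_0)'|\le\frac{C}{d\log^2(20/d)},
\]
and the integrals of this bound over circles centered at $0$ are uniformly bounded. By Hardy's inequality, $1/E_0$ has absolutely summable coefficients. Its continuous extension to the closed disc vanishes at $e^{\pm i\omega}$.

Put $a=\sin(\omega-h)/\sin\omega$ and $a'=\sin h/\sin\omega$. Since $\sin(m\omega+h)=a\sin(m\omega)+a'\sin((m+1)\omega)$, we have
\[
k(m\omega+h)=a\,k(m\omega)+a'k((m+1)\omega)+O\bigl((m+1)^{-2}\bigr)
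\]
uniformly in $h$. Denoting the generating function of the remainders by $Q_h$, we get
\[
\frac{E_h}{E_0}=a+\frac{a'}\zeta\Bigl(1-\frac1{E_0}\Bigr)+\frac{Q_h}{E_0}.
\]
This proves the summability. At $\zeta=e^{i\omega}$ the right side equals $a+a'e^{-i\omega}=e^{-ih}$, which is the second identity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{disc}]
(a) Between two sampling times, Lemma~\ref{memory} gives $X'=-\gamma*X$. Therefore
\[
\sup_{s\le N\omega}|X(s)|\le\max_{j\le N}|X_j|+\omega\|\gamma\|\sup_{s\le N\omega}|X(s)|,
\]
and the assertion follows from \eqref{Lam}.

(b) Let $j\le N$ and $0\le t\le j\omega$, and put $x=j\omega-t$ and $w_l=l\omega-t$. Theorem~\ref{rep} and Lemma~\ref{interp} show that $K(j\omega,t)=k(x)X_j+\sum_{l=1}^{j-1}V_lX_l$, where
\[
V_l=\sum_{m=0}^{j-l-1}\int_0^\omega u_m(h)\Gamma_x(w_l+m\omega+h)\,dh .
\]
Since the $X_l$ are arbitrary, $\Lambda_N(\omega)=\max_{j,t}\sum_l|V_l|+O(1)$.

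By Lemma~\ref{key}, replacing $\Gamma_x$ by $A_x\cos$ changes the vector $(V_l)$ by $O(1)$ in $\ell^1$. The sum over $m$ can then be extended to infinity, because $A_x$ vanishes beyond $x$. Next we replace $A_x(w_l+m\omega+h)$ by $A_x(w_l)$. The bounded variation of $A_x$ and the bound $x\le N\omega$ give
\[
\sum_l|A_x(w_l+m\omega+h)-A_x(w_l)|\le C\min(m+1,\log\log N)
\]
for large $N$. By dominated convergence in $m$, this replacement costs $o(\log\log N)$. The second identity of Lemma~\ref{interp} now yields, uniformly in $j$ and $t$,
\begin{equation}\label{sumV}
\sum_{l=1}^{j-1}|V_l|=\omega\sum_{l=1}^{j-1}|A_x(w_l)\cos w_l|+o(\log\log N).
\end{equation}

The averages of $|\cos(l\omega-t)|$ over long blocks of consecutive $l$ converge to a limit $\mu(t)$, uniformly in $t$ and in the position of the block. If $\omega/\pi$ is irrational, then $\mu=2/\pi$ by equidistribution. If $\omega/\pi$ has denominator $q$, then $\mu$ is $\pi/q$-periodic and takes the values
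\[
\frac1q\sum_{l=0}^{q-1}\sin\Bigl(\frac{l\pi}q+u\Bigr)=\frac{\cos(u-\pi/(2q))}{q\sin(\pi/(2q))},\qquad0\le u\le\frac\pi q .
\]
Summation by parts on either side of $t$ bounds \eqref{sumV} by $(4\max\mu+o(1))\log\log N$. This bound is attained for $j=N$ and a maximizer $t$ of $\mu$ within distance $\pi$ of $N\omega/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{eff}]
Put $v=\sigma^2\pi^{-2}\max_{r\in R}\int_R\psi(r-r')^2\,dr'$. By \eqref{F}, the largest variances encountered by the two detectors over the whole horizon are
\[
\sigma_L^2=v\int_0^Tk^2,\qquad\sigma_M^2=v\max_{0\le t\le T}\Bigl(\int_0^tk^2+\int_0^{T-t}k^2\Bigr)=\kappa(T)\sigma_L^2 .
\]
Thus $\kappa(T)\le2$. The lower bound for $\kappa(T)$ follows by taking $t=T/2$, since $\int_0^\infty k^2=\pi/2$ and $\int_{T/2}^\infty k^2\le2/T$.

The Borell--TIS inequality and the normal tail at a point of maximal variance give $c_\star^2\sim2\sigma_\star^2\log(1/\alpha)$ as $\alpha\to0$. Choose $u$ with $P(\|F\|_\star>u)<\min(\beta,1-\beta)$. By the triangle inequality, the power against $a\delta$ exceeds $\beta$ if $a\|m_\delta\|_\star>c_\star+u$, and it is less than $\beta$ if $a\|m_\delta\|_\star\le c_\star-u$. Applying \eqref{Lam} for each $r$ shows that
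\begin{equation}\label{sand}
\|m_\delta\|_L\le\|m_\delta\|_M\le\Lambda(D)\|m_\delta\|_L ,
\end{equation}
so both norms are positive. Hence $a_\star\|m_\delta\|_\star=c_\star+O(1)$, which proves \eqref{effeq}. Together with \eqref{sand}, this gives $\kappa(T)/\Lambda(D)^2\le e(\delta)\le\kappa(T)$, and (c) follows from \eqref{exact}.

For sharpness, take $\delta(z,r)=g(z-\theta)\psi(r)$, where $g$ is continuous and vanishes on $(-\infty,0]$. Then $m_\delta$ is the product of $K(s-\theta,t-\theta)$, formed with $Y(dz)=g(z)\,dz$, and a function of $r$ that is positive at $r=0$. The smooth densities of Theorem~\ref{main}, extended continuously beyond $D$, prove (b). If $g$ is a probability density on $[0,h]$ with small $h$, then $|K|\le1$ and $X(h)\ge k(h)$. Letting $h\to0$ completes the proof of (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
With $v$ as in the preceding proof, we first show that
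\begin{equation}\label{limits}
c_L^2\sim\pi v\log T,\qquad c_M^2\sim2\pi v\log T .
\end{equation}
For an integer $j$, consider $s\mapsto F(s,\cdot,\cdot)$ as a martingale with values in the Sobolev space $W^{2,2}([j,j+1]\times R)$. Its second moment is bounded uniformly in $j$ and $T$, because $k,k',k''\in L^2(\mathbb R)$. Doob's inequality and the Sobolev embedding give
\[
E\sup\{|F(s,t,r)|:\ s\le T,\ j\le t\le j+1,\ r\in R\}\le C .
\]
Since $\sigma_L^2\le\pi v/2$, the Borell--TIS inequality and a union bound yield, for each interval $J\subset[0,T]$,
\begin{equation}\label{union}
P\Bigl(\sup_{s\in J,\,r\in R}|F(s,s,r)|>C+u\Bigr)\le2(|J|+2)e^{-u^2/(\pi v)} .
\end{equation}
For the global supremum we obtain in the same way the bound $2(T+2)e^{-u^2/(2\pi v)}$. This proves the upper bounds in \eqref{limits}.

For the lower bounds, take a point $r$ that attains the maximum defining $v$, and times $t_j$ with spacing $h$ in the middle third of $[s_0T,T]$. The variances of $F(t_j,t_j,r)$ and of $F(T,t_j,r)$ tend uniformly to $\pi v/2$ and $\pi v$, respectively. Within either family, the covariances of distinct variables are at most $v\sup_{u\ge h}\int|k(y)k(y+u)|\,dy$, which tends to zero as $h\to\infty$. Given $\epsilon\in(0,1)$, we can thus fix $h$ such that all correlations are at most $\epsilon$ for large $T$. We compare the standardized variables with $\sqrt\epsilon Z_0+\sqrt{1-\epsilon}Z_j$, where the $Z_j$ are independent standard normal. By Slepian's inequality, their maximum is at least $(\sqrt{1-\epsilon}-o(1))\sqrt{2\log T}$ with probability tending to one. This proves \eqref{limits}.

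(a) By \eqref{loglog} and \eqref{limits}, $\lambda_Tc_M/\Lambda(T)\sim c_L$. As $\Lambda(D)\le\Lambda(T)$, inequality \eqref{sand} gives $\lambda_T\|m_{\delta_T}\|_L\ge(1+\eta-o(1))c_L$. For either detector there is thus a deterministic point at which the absolute drift exceeds the control limit by an amount tending to infinity. The variance of the noise at that point is at most $\pi v$, so the power tends to one.

(b) Define $D$ by $\log D=\log T/\log\log T$, and put $\theta=T-D$. Then $\log\log D\sim\log\log T$. Take the extremal changes from the proof of Theorem~\ref{eff}(b), scaled such that $\|m_{\delta_T}\|_M=(1+\eta)c_M$. They satisfy
\[
(1-\eta)\lambda_T\|m_{\delta_T}\|_L=(1-\eta^2+o(1))c_L .
\]
A local alarm before $\theta$ has probability at most $\alpha$. For large $T$, a later alarm requires $|F(s,s,r)|>\eta^2c_L/2$ for some $s\in[\theta,T]$ and $r\in R$. By \eqref{union} and $\log D=o(\log T)$, the probability of this event tends to zero.
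\end{proof}

We turn to the delayed detector. Theorem~\ref{rep} states that $X^\Delta=G*X$, where
\[
G=k(\Delta)\iota_0+\Gamma_\Delta(\Delta-y)\,dy
\]
is a finite signed measure on $[0,\infty)$.

\begin{lemma}\label{zeros}
We have $\widehat G(\pm i)=e^{\mp i\Delta}$. If $\Delta$ is not a multiple of $\pi$, then $\widehat G$ has no zero on the imaginary axis and exactly $\lfloor\Delta/\pi\rfloor$ zeros, counted with multiplicity, in $\Re p>0$.
\end{lemma}

\begin{proof}
The function $\widehat G$ is continuous on $\Re p\ge0$ and tends to $k(\Delta)$ at infinity. Taking $Y=\iota_0$, we find for $\Re p>0$ that
\begin{align}
H(p)\widehat G(p)&=\int_0^\infty e^{-py}k(y-\Delta)\,dy=\frac12\int_{-1}^1\frac{e^{-iu\Delta}}{p-iu}\,du,\label{G1}\\
e^{p\Delta}\widehat G(p)&=\frac{H(p)+\int_0^\Delta e^{pv}k(v)\,dv}{H(p)} .\label{G2}
\end{align}
Since $|H(p)|\to\infty$ as $p\to\pm i$, the first assertion follows. We now track a continuous argument of $\widehat G(i\xi)$ for $\xi\ge0$.

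Let $0\le\xi<1$, and write $\operatorname{Si}(a)=\int_0^ak$, which is positive for $a>0$. At $p=i\xi$, the denominator in \eqref{G2} has real part $\pi/2$, and the numerator has real part
\[
\tfrac\pi2+\tfrac12\operatorname{Si}\bigl((1+\xi)\Delta\bigr)+\tfrac12\operatorname{Si}\bigl((1-\xi)\Delta\bigr)>0 .
\]
Hence $e^{i\xi\Delta}\widehat G(i\xi)$ avoids $(-\infty,0]$. It is positive at $\xi=0$ and at $\xi=1$. So the argument of $\widehat G(i\xi)$ passes from $0$ to $-\Delta$ on $[0,1]$.

For $\xi>1$ we use the function $\Phi(a)=\int_a^\infty u^{-1}e^{iu}\,du$, $a>0$. Rotating the path of integration gives
\[
\Psi(a):=e^{-ia}\Phi(a)=\int_0^\infty\frac{v+i}{1+v^2}\,e^{-av}\,dv .
\]
Thus $\arg\Psi(a)\in(0,\pi/2)$, and $\arg\Psi(a)\to\pi/2$ as $a\to\infty$. Moreover, $(|\Phi|^2)'(a)=-2\Re\Psi(a)/a<0$. With $a_\pm=(\xi\pm1)\Delta$, formula \eqref{G1} becomes
\[
e^{i\Delta}\widehat G(i\xi)=\frac{\Psi(a_-)}{\log\frac{\xi+1}{\xi-1}}\Bigl(1-\frac{\Phi(a_+)}{\Phi(a_-)}\Bigr).
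\]
The last factor has positive real part, since $|\Phi|$ is strictly decreasing. The right side is therefore nonzero and has an argument in $(-\pi/2,\pi)$. This argument tends to $0$ as $\xi\downarrow1$, and its limit points as $\xi\to\infty$ lie in $[0,\pi]$.

Since $\widehat G(i\xi)\to k(\Delta)\in\mathbb R\setminus\{0\}$, the continuous argument of $\widehat G(i\xi)$ tends to the only multiple of $\pi$ in $[-\Delta,\pi-\Delta]$, which is $-\pi\lfloor\Delta/\pi\rfloor$. By conjugate symmetry, its total increment along the upward imaginary axis is $-2\pi\lfloor\Delta/\pi\rfloor$. The argument principle completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{delay}]
(a) By Lemma~\ref{zeros} and the Paley--Wiener theorem, $X=\nu*X^\Delta$ for a finite signed measure $\nu$ with $\int e^{iy}\,\nu(dy)=e^{-i\Delta}$. With $x=s-t$, formula \eqref{repeq} turns into
\[
K(s,t)=k(x)(\nu*X^\Delta)(s)+\int_0^sV(z)X^\Delta(z)\,dz,
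\]
where $V(z)=\int_{[0,s-z]}\Gamma_x(z+y-t)\,\nu(dy)$. Replacing $\Gamma_x$ by $A_x\cos$ changes $V$ by $O(1)$ in $L^1$ and makes the restriction $y\le s-z$ superfluous. For $s\le D$ and large $D$, the bounded variation of $A_x$ and \eqref{A} give
\[
\int_0^s|A_x(z+y-t)-A_x(z-t)|\,dz\le C\min(y,\log\log D).
\]
By dominated convergence we conclude that, uniformly in $s\le D$ and $t\le s$,
\[
\int_0^s\bigl|V(z)-A_x(z-t)\cos(z-t-\Delta)\bigr|\,dz=o(\log\log D).
\]
The upper bound now follows from \eqref{A}. Every smooth function that vanishes near $0$ occurs as $X^\Delta$, as one sees by applying Lemma~\ref{memory} to its convolution with $\nu$. Approximating $\operatorname{sign}V$ by such functions, for $s=D$ and $t=D/2$, gives the lower bound.

(b) Let $p$ be a zero of $\widehat G$ with $\Re p>0$. By \eqref{G1},
\[
X^\Delta(s)=\Re\int_0^sk(y-\Delta)e^{p(s-y)}\,dy=-\Re\int_s^\infty k(y-\Delta)e^{p(s-y)}\,dy,
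\]
which is at most $1/\Re p$ in absolute value. In the same way, $X(s)=\Re(H(p)e^{ps})+O(1)$, where $H(p)\ne0$. If $p$ is real, then $H(p)>0$. Otherwise $H(p)e^{ps}$ is real for some $s$ in each closed interval of length $\pi/|\Im p|$. In both cases the asserted growth follows.

(c) Here $k(\Delta)=0$, so $G$ has a smooth density. By Lemma~\ref{memory} we may take $X(z)=\sin(az)$. An integration by parts shows that $\sup_{s\le D}|(G*X)(s)|=O(1/a)$ as $a\to\infty$, whereas $\sup_{s\le D}|K(s,s)|=1$ for large $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{taper}]
The transform $\widehat k_1(p)=\int_{-a}^a\phi(u)(p-iu)^{-1}\,du$ extends continuously to $\Re p\ge0$. Its real part is positive for $\Re p>0$, and equals $\pi\phi(\xi)>0$ at $p=i\xi$ with $|\xi|<a$. For $|\xi|\ge a$, the number $|\Im\widehat k_1(\epsilon+i\xi)|$ is positive and increases as $\epsilon\downarrow0$. Hence $\widehat k_1$ has no zero in $\Re p\ge0$.

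For $x\ge0$ consider the measure
\[
G_x=k_1(x)\iota_0+(k_1+k_1')(y-x)\,dy\quad\text{on }[0,\infty).
\]
Its total variation is bounded uniformly in $x$, and $\widehat G_x(p)=(1+p)\int_0^\infty e^{-py}k_1(y-x)\,dy$. By the Paley--Wiener theorem, $G_0$ has a finite inverse $\nu$. Comparing transforms gives $k_1(\cdot-x)=G_x*\nu*k_1$ on $[0,\infty)$. Therefore $K(s,s-x)=(G_x*\nu*X)(s)$, and the assertion follows.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Adler, R. J. and Taylor, J. E. (2007). \emph{Random Fields and Geometry}. Springer.
\item Bahadur, R. R. (1960). Stochastic comparison of tests. \emph{Annals of Mathematical Statistics} 31, 276--295.
\item Duren, P. L. (1970). \emph{Theory of $H^p$ Spaces}. Academic Press.
\item Gripenberg, G., Londen, S.-O. and Staffans, O. (1990). \emph{Volterra Integral and Functional Equations}. Cambridge University Press.
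\item Kircheis, M., Potts, D. and Tasche, M. (2023). On numerical realizations of Shannon's sampling theorem. arXiv:2306.17594.
\item Kubo, R. (1966). The fluctuation-dissipation theorem. \emph{Reports on Progress in Physics} 29, 255--284.
\item Mori, H. (1965). Transport, collective motion, and Brownian motion. \emph{Progress of Theoretical Physics} 33, 423--455.
\item Pawlak, M. and Steland, A. (2013). Nonparametric sequential signal change detection under dependent noise. \emph{IEEE Transactions on Information Theory} 59, 3514--3531.
\item Prause, A. and Steland, A. (2017). Sequential detection of three-dimensional signals under dependent noise. \emph{Sequential Analysis} 36; arXiv:1703.07303.
\item Teixeira, A., Shames, I., Sandberg, H. and Johansson, K. H. (2015). A secure control framework for resource-limited adversaries. \emph{Automatica} 51, 135--148.
\item Van Assche, W. (1991). Orthogonal polynomials, associated polynomials and functions of the second kind. \emph{Journal of Computational and Applied Mathematics} 37, 237--249.
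\item Wieand, H. S. (1976). A condition under which the Pitman and Bahadur approaches to efficiency coincide. \emph{Annals of Statistics} 4, 1003--1011.
\end{list}

\end{document}
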